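\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{{\left|#1\right|}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\pa}{par}

\title{Extending Decomposable Families of Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A decomposable family of itemsets can be built in rounds, each of which extends the current junction tree with larger itemsets. Tatti and Heikinheimo proved that a greedy round is optimal if every candidate of the new size arises by joining two current cliques. Without this assumption the greedy round has no guarantee. We remove the assumption and determine how well a round can be solved. For $K$ attributes and every $\varepsilon>0$, we obtain in polynomial time a $K^{-\varepsilon}$ fraction of the best possible decrease in entropy. In quasi-polynomial time we obtain a $K^{-O(1/\log\log K)}$ fraction. Under the randomized Exponential Time Hypothesis the latter is optimal up to the constant in the exponent. The guarantees hold for every starting tree when the itemsets have bounded size, and uniformly over all rounds when the starting tree is maximal. The same bounds follow for the maximum compatible tree problem on two trees.
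\end{abstract}

\section{Introduction}

One way to summarize a large collection $\cF$ of itemsets is to select a subfamily that forms a junction tree. Such a family is called decomposable. It defines a distribution, and the lower its entropy, the better it fits the data. Chow and Liu~\cite{chow} found the best family with itemsets of size two. For larger itemsets the problem is \textbf{NP}-hard~\cite{srebro}.

Tatti and Heikinheimo~\cite{th} proposed the algorithm \textsc{SearchTree}, which raises the size of the itemsets by one in each round. Round $n$ starts from a junction tree with cliques of size at most $n$, and greedily joins pairs of cliques of size $n$ that share $n-1$ attributes. Their optimality theorem~\cite[Theorem 3]{th} says that the round finds the extension with the lowest entropy, provided that \emph{every} candidate of size $n+1$ is such a join already when the round begins. This always holds in the first round. Later it is a strong restriction: only $O(K^2)$ joins are available for $K$ attributes, while there may be $\binom{K}{n+1}$ candidates.

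To see what happens without the assumption, take four attributes with the distribution
\[
\frac{1}{16}\Big(1+\frac12(-1)^{a+b+d}+\beta(-1)^{a+b+c}\Big),
\]
where $\beta>0$ is small. The attributes are pairwise independent, so $ab,bc,cd$ is an optimal outcome of the first round. In the second round the only useful join is $abc$. Once it is made, $abd$ can no longer be added, and the decrease in entropy tends to $0$ with $\beta$. The extension with cliques $abd$ and $bcd$ decreases the entropy by a constant. Thus the greedy round can be off by an arbitrarily large factor.

In this paper we give a guarantee that does not need the assumption. Our algorithm approximates the largest possible decrease in entropy within $K^{\varepsilon}$ in polynomial time, and within $K^{O(1/\log\log K)}$ in quasi-polynomial time (Theorem~\ref{thr:main} and Corollary~\ref{cor:round}). It also handles several rounds at once. We then prove a lower bound of $K^{\Omega(1/\log\log K)}$ for every round after the first (Theorem~\ref{thr:hard}). To our knowledge, earlier work on this problem gave only exact algorithms for special cases~\cite{th,ding} and hardness of the exact problem~\cite{cai}.

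Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:ext} defines the problem. The algorithm is the subject of Section~\ref{sec:alg}, and the lower bound that of Section~\ref{sec:hard}. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries and Notations}
\label{sec:prel}

Let $D$ be a binary dataset over a set $A$ of $K$ attributes, and let $q_D$ be its empirical distribution. An \emph{itemset} is a subset $X\subseteq A$, and $H(X)$ is the entropy of the marginal of $q_D$ on $X$. Logarithms have base $2$. Families of itemsets are always closed under subsets and contain all singletons. They are given as explicit lists, so $K\le\abs{\cF}$, and $2^{\abs{X}}\le\abs{\cF}$ for $X\in\cF$.

A \emph{junction tree} is a tree whose nodes carry itemsets, called \emph{cliques}, such that the nodes containing any one attribute form a connected set. The \emph{separator} of an edge is the intersection of its two cliques. We allow redundant cliques and empty separators. A family $\cG$ is \emph{decomposable} if it consists of the subsets of the cliques of a junction tree. Equivalently, it consists of the complete sets of a chordal graph, the \emph{graph of $\cG$}. Its distribution and its entropy are
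\[
p_\cG=\prod_C q_D(C)\Big/\prod_S q_D(S),\qquad H(\cG)=\sum_C H(C)-\sum_S H(S),
\]
where $C$ runs over the cliques and $S$ over the separators. The distribution $p_\cG$ agrees with $q_D$ on the members of $\cG$, and $H(\cG)$ is the average of $-\log p_\cG$ over $D$. See~\cite{cowell} for these facts.

We call $\cG$ \emph{$n$-full} if it has a junction tree with all cliques of size $n$ and all separators of size $n-1$, that is, if its graph is an $(n-1)$-tree. For $K\ge n$ these are the maximal decomposable families with itemsets of size at most $n$.

\section{Extensions of Decomposable Families}
\label{sec:ext}

We are given $D$, a candidate family $\cF$, and a decomposable family $\cG\subseteq\cF$. An \emph{extension} is a decomposable family $\cU$ with $\cG\subseteq\cU\subseteq\cF$. We write
\[
\gain(\cU)=H(\cG)-H(\cU),\qquad \opt=\max_{\cU}\gain(\cU).
\]
A randomized algorithm has \emph{ratio} $\rho$ if it always returns an extension and its expected gain is at least $\opt/\rho$.

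The gain splits into nonnegative local terms. Let $d(X)$ be the Kullback--Leibler divergence $\mathrm{KL}(q_D(X)\,\|\,p_\cG(X))$ between the two marginals on $X$. In a rooted tree, give an edge with upper clique $C$ and lower clique $C'$ the \emph{weight}
\[
w(C,C')=d(C')-d(C\cap C').
\]

\begin{proposition}
\label{prop:weight}
The weights are nonnegative. If a junction tree of an extension $\cU$ is rooted at a member of $\cG$, then its total weight is $\gain(\cU)$. For $C,C'\in\cF$, a rational number between $w(C,C')/2$ and $w(C,C')$ can be computed in polynomial time.
\end{proposition}

We say that $\cF$ is \emph{$\ell$-covered} if each of its members is a union of at most $\ell$ members of $\cG$. This holds trivially if the candidates have size at most $\ell$. When $\cG$ is full, we may assume a small $\ell$ regardless of the size of the candidates.

\begin{proposition}
\label{prop:full}
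Let $\cG$ be $n$-full and let $\cU$ be an extension with itemsets of size at most $n+j$. Then every member of $\cU$ is the union of a member of $\cG$ and at most $j+1$ attributes.
\end{proposition}

Next we arrange the attributes in a tree. Add a constant attribute $r$ to the data, and add $X+r$ to $\cF$ (to $\cG$) for each $X$ in $\cF$ (in $\cG$). This changes neither the attainable gains nor $\ell$. Since the graph of $\cG$ is chordal, we can order the attributes, starting with $r$, so that each $v$ together with its earlier neighbours forms an itemset $P_v\in\cG$. For $v\ne r$, let the \emph{parent} $\pa(v)$ be the last attribute of $P_v-v$. This defines the \emph{attribute tree}, rooted at $r$. We write $\anc(X)$ for the set of ancestors of the attributes in $X$, including $X$ itself.

We have $P_v-v\subseteq P_{\pa(v)}$, so $P_v\subseteq\anc(v)$. Every member of $\cG$ is contained in some $P_v$. Hence each member of an $\ell$-covered family lies on $\ell$ root paths of the attribute tree.

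\section{Finding Extensions with Low Entropy}
\label{sec:alg}

Throughout this section $\cF$ is $\ell$-covered. The idea is to grow a random tree of candidate itemsets, guided by a linear program. The same attribute may appear in unrelated parts of this tree. We keep one of these copies and delete the others, together with the copies that depend on them. A clique survives only if all its ancestors in the attribute tree survive, and there may be nearly $K$ of them. The rules below ensure that few of these ancestors have competitors.

\subsection{Growing Junction Trees}

Fix an integer $\Delta$ with $2\le\Delta\le K$. Among the children of an attribute, the $\Delta$ with the largest subtrees are \emph{heavy} (all of them, if there are fewer), and the others are \emph{light}. A root path contains at most $\log_\Delta K$ light attributes.

We grow rooted trees in \emph{levels}. At level $0$ there is one edge, with the clique $\set{r}$ at both ends. At each further level, every edge is replaced by a rooted tree with at most $\Delta$ edges. The upper end of the edge is the root of this tree, and the lower end is one of its leaves.

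\begin{proposition}
\label{prop:grow}
There are an absolute constant $\kappa$ and an explicit integer $h$ with $\log_\Delta K\le h\le\kappa\log_\Delta K$ such that every extension has a junction tree that is grown in $h$ levels and has $r$ in every clique.
\end{proposition}

A \emph{span} is a pair of integers $(b,c)$ with $0\le b<c\le h$. A \emph{chain} is a set of spans with $b_1<c_1\le b_2<c_2\le\cdots$. A chain is determined by its left ends and its right ends, so there are at most $4^h$ chains. Fix a set $\cS$ of permitted spans.

An edge of level $t$ carries a \emph{label}, which consists of the following.
\begin{itemize}
\item Its upper and lower cliques $C,C'\in\cF$, both containing $r$. We put $B=C\cup C'$.
\item A set $I\subseteq\anc(B)-r$ such that
\begin{equation}
\label{eq:label}
v\in I\iff\pa(v)\in I\qquad\text{for all } v\in\anc(B)-r \text{ with }\pa(v)\notin B.
\end{equation}
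\item For each $u\in B$ a \emph{tag} $(E_u,J_u)$. Here $E_u$ is a set of heavy children of $u$, and $J_u=\set{c>t;\ (b,c)\in\cS}$ for some $b\le t$.
\end{itemize}
Informally, $v\in I$ obliges the edge to produce a clique containing $P_v$. The tag tells which children of $u$ may not be introduced again, and at which levels the others may be introduced. The initial edge has $I=E_r=\emptyset$ and $J_r=\set{c;\ (0,c)\in\cS}$.

A \emph{rule} of level $t$ replaces a labelled edge of level $t-1$, in the way described above, by a junction tree whose edges $e_1,e_2,\ldots$ have labels of level $t$. Let $B,I$ refer to the old label and $B_i,I_i$ to the label of $e_i$. Put
\[
B^*=\bigcup_i B_i,\qquad N=\anc(B^*)-\anc(B).
\]
The rule \emph{creates} the attributes in $N$. It has to satisfy five conditions.
\begin{description}
\item[(R1)] The sets $I_i$ are disjoint, their union is $I\cup N$, and $I_i\cap B^*\subseteq B_i$.
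\item[(R2)] The set $B\cup I\cup N$ contains $B^*$ and the parent of every $v\in N$.
\item[(R3)] In the new labels, $u\in B$ has the tag $(E_u,J_u\setminus\set{t})$. For $u\in B^*-B$, the set $E_u$ consists of the heavy children of $u$ in $\anc(B^*)$, and $J_u=\set{c;\ (t,c)\in\cS}$.
\item[(R4)] If $v\in N$ and $u=\pa(v)\in B$, then $v\notin E_u$ and $t\in J_u$ in the old label.
\item[(R5)] If $t=h$, then the lower clique of $e_i$ contains $P_v$ for all $v\in I_i$.
\end{description}

A \emph{derivation} applies a rule to every edge at each of the levels $1,\ldots,h$. Each application is a \emph{step}. The steps form a tree, whose root is a step of level $0$ that produces the initial edge and creates $r$.

A step that creates $v$ makes a new \emph{copy} of $v$. For attributes in $\anc(B)$ it uses the same copies as its parent step. In this way each step has a copy of every attribute in $\anc(B^*)$. The parent of a new copy of $v$ is the step's copy of $\pa(v)$. A copy of $u$ \emph{enters} at a step that uses it and has $u\in B^*-B$; the copy of $r$ enters at level $0$. We will see that every copy enters exactly once. A new copy of $v\ne r$ is \emph{late} if $\pa(v)\in B$ at the step that creates it, and \emph{early} otherwise.

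\subsection{Definition of the Algorithm}

The \emph{move} of a step consists of its rule and the index of the edge of the parent step that it replaces. A \emph{memory} is a sequence of sets with $M_0=\set{0}$ and $t\in M_t\subseteq M_{t-1}\cup\set{t}$ for $1\le t\le h$. The \emph{state} of a step of level $t$ lists the moves of its ancestors at the levels in $M_t$, including its own move. A state $\sigma$ and an applicable move $m$ determine the next state $\sigma m$.

Let $\sigma_0$ be the state of level $0$, and let $w(\sigma)$ be the total weight of the edges produced by the last rule of $\sigma$. Consider the following linear program in nonnegative variables $x$ and $y$:
\begin{align}
\max\quad&\textstyle\sum_{\sigma\text{ of level }h}w(\sigma)x(\sigma)\notag\\
\text{s.t.}\quad&x(\sigma_0)=1,\qquad x(\sigma')=\textstyle\sum_{\sigma m=\sigma'}y(\sigma,m)\quad(\sigma'\ne\sigma_0),\label{eq:flow}\\
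&\textstyle\sum_{m\text{ replacing }e_i}y(\sigma,m)=x(\sigma),\label{eq:choice}\\
&\textstyle\sum_{\sigma'\in\Sigma(\sigma,c,v)}x(\sigma')\le x(\sigma).\label{eq:pack}
\end{align}
Constraint~\eqref{eq:choice} is imposed for every state $\sigma$ of level less than $h$ and every edge $e_i$ it produces. Constraint~\eqref{eq:pack} is imposed for every attribute $v$, all levels $s<c$ with $M_s\subseteq M_c$, and every state $\sigma$ of level $s$. The set $\Sigma(\sigma,c,v)$ consists of the states of level $c$ that agree with $\sigma$ on $M_s$ and whose last rule creates $v$. We denote the optimal value by $\lp$.

Given $\Delta$, $\cS$, and a memory, the algorithm \textsc{ExtendTree} has four phases.
\begin{enumerate}
\item \textbf{Solve:} Compute an optimal solution $x,y$.
\item \textbf{Sample:} Build a derivation from the top. At a step in state $\sigma$, choose a move $m$ for each of its edges independently, with probabilities $y(\sigma,m)/x(\sigma)$.
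\item \textbf{Select:} Do the following independently for each copy $\tilde u$ of an attribute $u$ and each child $v$ of $u$. Consider the copies of $v$ with parent $\tilde u$, and let $b$ be the level at which $\tilde u$ enters. If $v$ is heavy and one of the copies is early, select it. Otherwise draw $j\ge0$ with probability $2^{-j-1}$. If $j=0$, select the early copy. If $j\ge1$, select uniformly one of the late copies created at level $b+j$. If there is no such copy, select nothing.
\item \textbf{Repair:} A copy \emph{survives} if it and all its ancestors other than $r$ are selected. Delete all other copies from the cliques. Then take the attributes $v$ without a surviving copy in order, and attach a leaf $P_v$ to a node containing $P_v-v$. Return the subsets of the cliques.
\end{enumerate}

\begin{example}
Let $\cG$ have the cliques $ab$, $ac$, $bd$, so that $a$ is the parent of $b$ and $c$, and $b$ is the parent of $d$. We omit $r$. Suppose that level $1$ produces the path $\emptyset,a,\emptyset$, and that level $2$ subdivides both edges to give $\emptyset,abc,a,abd,\emptyset$. There are two late copies of $b$, a late copy of $c$, and an early copy of $d$. Assume that $a$, $c$, and the first copy of $b$ are selected. Then $abd$ shrinks to $a$, and \textbf{Repair} adds $bd$. The maximal itemsets of the result are $abc$ and $bd$.
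\end{example}

\begin{theorem}
\label{thr:valid}
\textsc{ExtendTree} is well defined and always returns an extension.
\end{theorem}

\subsection{Quality of the Extension}

The loss in rounding depends on how much the states forget. The \emph{lag} $g(b,c)$ of a span is the least $g\ge0$ such that for every level $t$ with $b\le t<c$ there is a level $s$ with $t\le s\le\min(t+g,c)$ and $M_s\subseteq M_c$. Clearly $g(b,c)\le c-b$. Let $\gamma$ be the sum of the lags of the spans in $\cS$.

\begin{theorem}
\label{thr:round}
The expected gain of \textsc{ExtendTree} is at least $(16^h\Delta^\gamma)^{-\ell}\,\lp$.
\end{theorem}

\begin{theorem}
\label{thr:relax}
If $\cS$ contains all spans, then $\lp\ge\opt$. Moreover, there is a union $\cS$ of $\ell$ chains for which $\lp\ge4^{-\ell h}\opt$. Both statements hold for every memory.
\end{theorem}

Remembering all levels gives $\gamma=0$, but the program then has quasi-polynomial size. For a union of few chains, a constant number of levels is almost as good.

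\begin{theorem}
\label{thr:memory}
Let $\cS$ be a union of $\ell$ chains and let $k\ge2$ be an integer. We can construct in polynomial time a memory with $\gamma\le5\ell^2h/k$ and $\abs{M_t}\le(\ell k+1)^{k^{2\ell}}$ for all $t$.
\end{theorem}

Together these theorems give our main result.

\begin{theorem}
\label{thr:main}
Fix $\ell$, and consider instances in which $\cF$ is $\ell$-covered.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$, ratio $K^\varepsilon$ can be achieved in time polynomial in $\abs{\cF}$ and $\abs{D}$.
\item[(b)] For $2\le\Delta\le K$, ratio $K^{O(\ell/\log\Delta)}$ can be achieved in time $\abs{\cF}^{O(\Delta\log K)}\abs{D}^{O(1)}$. In particular, $\Delta=\lceil\log K\rceil$ gives ratio $K^{O(\ell/\log\log K)}$ in quasi-polynomial time.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:full}, for a full $\cG$ we may first drop the candidates that are not of the form stated there. This gives the following, where $j=1$ is a round of \textsc{SearchTree}.

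\begin{corollary}
\label{cor:round}
Let the candidates have size at most $n+j$. The conclusions of Theorem~\ref{thr:main} hold for every decomposable $\cG\subseteq\cF$ with $\ell=n+j$. If $\cG$ is $n$-full, they hold with $\ell=j+2$, so that neither the ratio nor the exponent of the running time depends on $n$.
\end{corollary}

We can also run the greedy round and return the better of the two families. Then nothing is lost on the instances covered by~\cite[Theorem 3]{th}.

\section{Hardness of Finding Extensions}
\label{sec:hard}

We now show that the form of the ratio in Theorem~\ref{thr:main}(b) is forced by the problem. We use the randomized Exponential Time Hypothesis (ETH) in the following form~\cite{ipz}: no bounded-error randomized algorithm decides \textsc{3Sat} with $M$ clauses in time $2^{o(M)}$.

\begin{theorem}
\label{thr:hard}
Fix $n\ge2$, and consider instances in which $\cG$ is $n$-full and $\cF$ consists of all itemsets of size at most $n+1$. It is \textbf{NP}-hard to find an extension whose gain is within any given constant factor of $\opt$. Under randomized ETH, for every $a\ge1$ there is $c>0$ such that no algorithm running in time $2^{O(\log^aL)}$ on inputs of size $L$ has ratio $K^{c/\log\log K}$.
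\end{theorem}

Hence, under this hypothesis, the best quasi-polynomial ratio for each fixed round $n\ge2$ is $K^{\Theta(1/\log\log K)}$.

The proof passes through a problem from phylogenetics. Take two rooted trees whose leaves are labelled bijectively by the same set $\Lambda$. A \emph{cluster} is the set of labels below a node. A set $Y\subseteq\Lambda$ is \emph{compatible} if the clusters of both trees, intersected with $Y$, are pairwise nested or disjoint. The \emph{maximum compatible tree} problem asks for a largest compatible set.

\begin{corollary}
\label{cor:mct}
The maximum compatible tree problem on two rooted trees with $\lambda$ leaves has randomized algorithms with ratio $\lambda^\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$, and with ratio $\lambda^{O(1/\log\log\lambda)}$ in quasi-polynomial time. Under randomized ETH, no quasi-polynomial algorithm has ratio $\lambda^{o(1/\log\log\lambda)}$.
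\end{corollary}

\section{Related Work}
\label{sec:related}

Besides the case treated by Tatti and Heikinheimo~\cite{th}, optimal extensions of fixed treewidth can be found by dynamic programming when the graph of $\cG$ is a path or, more generally, has bounded branching in the sense of Ding et al.~\cite{ding}. Cai~\cite{cai} proved that it is \textbf{NP}-complete to decide whether a graph has a spanning $2$-tree containing a given spanning tree.

When $\cG$ has only singletons and $\cF$ has all itemsets of size at most $k+1$, Karger and Srebro~\cite{ks} achieve a ratio that depends only on $k$. They, too, round a linear program level by level. Theorem~\ref{thr:hard} shows that no such ratio is possible once a given tree has to be retained. Encoding weights as parity biases of a dataset, as we do in the proof of that theorem, is due to Srebro~\cite{srebro}.

For the maximum compatible tree problem, Guillemot et al.~\cite{gnbp} note a ratio of $\lambda/\log\lambda$, and exclude $2^{\log^{1-\varepsilon}\lambda}$ on two trees unless \textbf{NP} has quasi-polynomial algorithms. Corollary~\ref{cor:mct} improves the first bound and, under a stronger hypothesis, the second. Amplifying a gap by substituting trees into leaves comes from that line of work~\cite{hein,gnbp}. The link between star forests and dominating sets is also known~\cite{nguyen}.

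Our \textbf{Sample} phase follows the tree rounding of Garg et al.~\cite{gkr}. Bamas et al.~\cite{blr} round linear programs over general dynamic programs with packing constraints. In polynomial time, they violate the constraints by a small power of the input size. In our problem no violation is allowed, and a clique has to win an unbounded number of conflicts, so we cannot pay such a factor for each of them. This is why we charge each conflict to its own span and adapt the memory to the spans. Proposition~\ref{prop:grow} is the usual contraction behind top trees~\cite{top}, and the heavy and light children follow~\cite{st}. Lemma~\ref{lem:interval} in the Appendix is a version for intervals of the fractional treedepth-fragility of graphs of bounded treewidth~\cite{ds}.

\section{Conclusions and Future Work}
\label{sec:concl}

We studied the extension of a decomposable family without assuming that the candidates are joins of its cliques. A round can be approximated within $K^\varepsilon$ in polynomial time, and its threshold in quasi-polynomial time is $K^{\Theta(1/\log\log K)}$ under randomized ETH. We have not shown that this threshold can be reached in polynomial time. The exponents in our running times are large, so a practical method with a comparable guarantee would be of interest. Our analysis also relies on nonnegative weights, and therefore does not cover penalized scores such as BIC.

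\begin{thebibliography}{99}
\bibitem{ak} Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. 237 (2000)
\bibitem{top} Alstrup, S., Holm, J., de Lichtenberg, K., Thorup, M.: Maintaining information in fully dynamic trees with top trees. ACM Trans. Algorithms 1 (2005)
\bibitem{pcp} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)
\bibitem{blr} Bamas, E., Li, S., Rohwedder, L.: Randomized rounding over dynamic programs. arXiv:2511.03490 (2025)
\bibitem{cai} Cai, L.: On spanning 2-trees in a graph. Discrete Appl. Math. 74 (1997)
\bibitem{chow} Chow, C.K., Liu, C.N.: Approximating discrete probability distributions with dependence trees. IEEE Trans. Inform. Theory 14 (1968)
\bibitem{cowell} Cowell, R.G., Dawid, A.P., Lauritzen, S.L., Spiegelhalter, D.J.: Probabilistic Networks and Expert Systems. Springer (1999)
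\bibitem{ding} Ding, L., Chang, D., Malmberg, R., Martinez, A., Robinson, D., Wicker, M., Yan, H., Cai, L.: Efficient learning of optimal Markov network topology with $k$-tree modeling. arXiv:1801.06900 (2018)
\bibitem{ds} Dvo\v{r}\'ak, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. arXiv:1907.12634 (2019)
\bibitem{gkr} Garg, N., Konjevod, G., Ravi, R.: A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms 37 (2000)
\bibitem{gnbp} Guillemot, S., Nicolas, F., Berry, V., Paul, C.: On the approximability of the Maximum Agreement SubTree and Maximum Compatible Tree problems. Discrete Appl. Math. 157 (2009)
\bibitem{hein} Hein, J., Jiang, T., Wang, L., Zhang, K.: On the complexity of comparing evolutionary trees. Discrete Appl. Math. 71 (1996)
\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. System Sci. 63 (2001)
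\bibitem{ks} Karger, D., Srebro, N.: Learning Markov networks: maximum bounded tree-width graphs. In: SODA (2001)
\bibitem{nguyen} Nguyen, C.T., Shen, J., Hou, M., Sheng, L., Miller, W., Zhang, L.: Approximating the spanning star forest problem and its application to genomic sequence alignment. SIAM J. Comput. 38 (2008)
\bibitem{st} Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. System Sci. 26 (1983)
\bibitem{srebro} Srebro, N.: Maximum likelihood bounded tree-width Markov networks. In: UAI (2001). arXiv:1301.2311
\bibitem{th} Tatti, N., Heikinheimo, H.: Decomposable families of itemsets. In: ECML PKDD (2008). arXiv:2006.09533
\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:weight}}

Marginalization does not increase the divergence, so $w\ge0$. The distribution $p_\cG$ is a product of functions of members of $\cG$, and each member lies in a clique of the given tree. By the junction tree factorization~\cite{cowell}, $p_\cG=\prod_Cp_\cG(C)/\prod_Sp_\cG(S)$ wherever $p_\cG>0$, the products being over that tree. This includes all transactions of $D$. Averaging $\log(p_\cU/p_\cG)$ over $D$ gives
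\[
\gain(\cU)=\sum_Cd(C)-\sum_Sd(S).
\]
The root has $d=0$, and the remaining terms pair up into the weights.

For $X\in\cF$, each of the at most $\abs{\cF}$ probabilities in the marginal $p_\cG(X)$ can be computed exactly by propagation in a junction tree of $\cG$. The product of $\abs{D}$ and all nonzero counts in the separator tables is a common denominator, so these rationals have polynomial length. Hence $\abs{D}w(C,C')$ is the logarithm of a computable rational of polynomial length. It is therefore either $0$ or at least $2^{-\mathrm{poly}}$, and polynomially many digits determine it within a factor of $2$. \qed

\subsection*{Proof of Proposition~\ref{prop:full}}

If $K\le n+j$, then at most $j$ attributes lie outside a given clique of $\cG$ of size $n$, and we are done. Otherwise the graph of $\cU$, which has treewidth at most $n+j-1$, is contained in an $(n+j-1)$-tree $U$ on $A$. Every member of $\cU$ lies in a complete set $C$ of $U$ of size $n+j$. It suffices to show that $C$ contains a member of $\cG$ of size $n-1$.

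Let $G$ be the graph of $\cG$. If $G-C$ is disconnected, then $C$ contains a minimal separator of $G$. In an $(n-1)$-tree this is a complete set of size $n-1$. If some $u\in C$ has all its $G$-neighbours in $C$, then $C$ contains a member of $\cG$ of size $n$. In the remaining case, contracting $G-C$ to a vertex gives a complete minor of $U$ on $n+j+1$ vertices. This is impossible for treewidth $n+j-1$. \qed

\subsection*{Proof of Proposition~\ref{prop:grow}}

Take a junction tree on the maximal itemsets, of which there are at most $K$. They all contain $r$. Add a root $\set{r}$, and duplicate nodes until each has at most two children. The tree has $O(K)$ edges.

We \emph{merge} two edges into $(x,y)$ in two situations: the edges are $(x,z),(z,y)$ and $z$ has one child, or they are $(x,y),(x,z)$ and $z$ is a leaf. Suppose that the tree has $m\ge2$ edges. At least $m/2$ of them have a lower end with at most one child, and each of these belongs to a mergeable pair. So there are at least $m/4$ pairs. An edge belongs to at most three pairs, so at least $m/20$ pairs are disjoint. We merge these simultaneously; nodes still have at most two children. After $O(\log K)$ such passes one edge remains. Give the root an extra leaf $\set{r}$, and use one more pass to merge the remaining edge into the edge of this leaf.

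Read backwards, a pass replaces every edge by a tree with at most two edges. Combine $\lfloor\log\Delta\rfloor$ passes into a level, and pad with levels that change nothing. This gives $h=\lceil\kappa'\log_\Delta K\rceil$ for an absolute constant $\kappa'\ge1$. \qed

\subsection*{Proof of Theorem~\ref{thr:valid}}

By induction on the level, at every step the parent of its copy of $v$ is its copy of $\pa(v)$. An attribute in a clique stands for the copy used by the step that produced the node. Any later step that replaces an edge at this node uses the same copy, because the attribute stays in $B$. We need the following facts.

\begin{lemma}
\label{lem:copies}
Every derivation has the following properties.
\begin{enumerate}
\item[(i)] Each copy enters exactly once, and not before it is created. If $u\in B$ at a step, then its copy entered at a proper ancestor of that step, and its tag is inherited from there.
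\item[(ii)] The nodes of the final tree that contain a given copy form a connected set.
\item[(iii)] For each copy $\tilde v$ of $v$, some node contains copies of all attributes of $P_v$, each of which is $\tilde v$ or an ancestor of $\tilde v$.
\item[(iv)] At most one copy of $v$ with a given parent $\tilde u$ is early. If there is one and $v$ is heavy, then no copy of $v$ with parent $\tilde u$ is late.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements about $r$ are clear. For a copy $\tilde v$ of $v\ne r$, define its \emph{trail} by starting at the step that creates it, and always passing to the step that replaces the unique $e_i$ with $v\in I_i$. By (R1), the trail reaches level $h$. It consists exactly of the steps that use $\tilde v$ and have $v\in I\cup N$. Condition (R5) at its last step gives (iii).

By (R2), $\tilde v$ can enter only on its trail. At the first step of the trail $v\notin B$, and at the last $v\in B^*$. So $\tilde v$ enters at the first step of the trail with $v\in B^*$. By the last part of (R1), $v\in B$ at all later steps of the trail. Hence it enters once. If $u\in B$ at some step, go to the parent step for as long as $u\in B$. The copy does not change, and we stop where it enters. This proves (i).

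The nodes containing a copy are connected in the tree of the step where it enters, because this is a junction tree. By (i), any other step whose tree contains the copy has it at an end of the replaced edge. In that tree the nodes containing it are again connected, and they include the ends that contain it. So each replacement preserves connectivity, which proves (ii).

Let $u=\pa(v)$. By (R2), an early copy of $v$ with parent $\tilde u$ is created on the trail of $\tilde u$, at or before the entry of $\tilde u$. Consider the first step that creates one. Suppose that $u\notin B^*$ there, and let $v\in I_i$. Then $u\in I_i$ by~\eqref{eq:label}. Repeating this argument shows that the two trails coincide from this step up to and including the entry of $\tilde u$. At the later steps of this stretch $v\in I\subseteq\anc(B)$, so $v$ is not created again. At the entry of $\tilde u$ we have $v\in\anc(B^*)$. So a heavy $v$ is put into $E_u$, and (R4) forbids late copies. \qed
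\end{proof}

By (i) and (iv), \textbf{Select} is well defined. By induction down the attribute tree, every attribute has at most one surviving copy. By (ii), the deletions leave a junction tree. By (iii), some clique contains $P_v$ whenever $v$ has a surviving copy. When \textbf{Repair} treats any other $v$, some clique contains $P_{\pa(v)}\supseteq P_v-v$, and no clique contains $v$ yet. So the new leaf can be attached, and the tree remains a junction tree. At the end all cliques are in $\cF$ and every $P_v$ is contained in a clique. Thus the output is an extension. \qed

\subsection*{Proof of Theorem~\ref{thr:round}}

By~\eqref{eq:flow},~\eqref{eq:choice}, and induction, the expected number of steps in state $\sigma$ is $x(\sigma)$. The distribution of the derivation below a step depends only on its state. For $x(\sigma)>0$, let $f(\sigma,c,v)$ be the expected number of steps of level $c$ that create $v$ and descend from a given step in state $\sigma$. Here a step counts as its own descendant.

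Let $\sigma$ have level $s<c$, with $M_s\subseteq M_c$. The state of a step of level $c$ determines the state of its ancestor at level $s$. So the left side of~\eqref{eq:pack} equals $x(\sigma)f(\sigma,c,v)$, and $f(\sigma,c,v)\le1$. This bound is trivial for $s=c$. A step of level $t$ has at most $\Delta^{s-t}$ descendants at level $s$. By the definition of the lag,
\begin{equation}
\label{eq:lag}
f(\sigma,c,v)\le\Delta^{g(b,c)}\qquad\text{if the level of $\sigma$ lies in $[b,c)$.}
\end{equation}

Fix a \emph{branch}, that is, a sequence of moves from level $0$ to level $h$ that occurs with positive probability. Condition on its occurrence. This does not affect the derivations of the edges that leave the branch. Fix an edge $(C,C')$ produced by its last step. Let $\mathcal{A}$ consist of the copies in $C'$ and their ancestors, without $r$. These copies are created on the branch, and they lie on $\ell$ root paths of the tree of copies.

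Let $\tilde v\in\mathcal{A}$ be late. Let $c$ be the level of its creation, and $b$ the level at which its parent enters. By Lemma~\ref{lem:copies}(i), (R3), and (R4), this entry is on the branch and $(b,c)\in\cS$. We call $(b,c)$ the span of $\tilde v$. The copy $\tilde v$ and its descendants enter at level $c$ or later. Therefore the spans of the late copies on one root path are distinct and form a chain. All these data are determined by the branch.

Let $\nu(\tilde v)$ be the number of steps of level $c$ that create $v$ and descend from the step of level $b$ on the branch. One such step is on the branch. Every other one has its last ancestor on the branch at a level in $[b,c)$. By~\eqref{eq:lag},
\[
\mathrm{E}\,\nu(\tilde v)\le1+(c-b)\Delta^{g(b,c)}\le2^{c-b}\Delta^{g(b,c)}.
\]
By Lemma~\ref{lem:copies}(i), every late copy of $v$ of level $c$ with the same parent as $\tilde v$ is counted by $\nu(\tilde v)$. So, given the derivation, $\tilde v$ is selected with probability at least
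\[
2^{-(c-b)-1}/\nu(\tilde v)\ge4^{-(c-b)}/\nu(\tilde v).
\]
An early copy is selected with probability $1$ if it is heavy and $1/2$ if it is light. There are at most $\ell h$ light copies in $\mathcal{A}$. Given the derivation, all these selections are independent.

Two applications of Jensen's inequality give
\[
\mathrm{E}\prod_{\tilde v}\frac1{\nu(\tilde v)}\ \ge\ \exp\Big(-\sum_{\tilde v}\mathrm{E}\ln\nu(\tilde v)\Big)\ \ge\ \prod_{\tilde v}\frac1{\mathrm{E}\,\nu(\tilde v)}.
\]
Hence all of $C'$ survives with probability at least
\[
2^{-\ell h}\prod_{\text{late }\tilde v\in\mathcal{A}}8^{-(c-b)}\Delta^{-g(b,c)}\ \ge\ (16^h\Delta^\gamma)^{-\ell}.
\]
Here we used that the lengths in a chain sum to at most $h$, and its lags to at most $\gamma$.

If all of $C'$ survives, then so does the separator, and the edge keeps its weight $w(C,C')$. All other edges of the output have nonnegative weight. The expected total weight of the sampled tree is $\lp$. Summing over branches and edges, and applying Proposition~\ref{prop:weight}, completes the proof. \qed

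\subsection*{Proof of Theorem~\ref{thr:relax}}

Grow a junction tree of an optimal extension as in Proposition~\ref{prop:grow}. Its weight is $\opt$. Let $b(u)$ be the first level at which $u$ occurs in a clique. Let $c(u)$ be the minimum of $b$ over $u$ and its descendants. If $b(\pa(v))<c(v)$, we say that $v$ \emph{needs} the span $(b(\pa(v)),c(v))$. Let $W$ be the set of attributes $u$ such that no member of $\anc(u)$ needs a span outside $\cS$. It is closed under ancestors. Let $\cT$ be the tree obtained by intersecting all cliques with $W$.

\emph{The weight of $\cT$.} If $\cS$ contains all spans, then $\cT$ is the original tree. For the second statement, note that the spans needed along a root path form a chain, since $c(v)\le b(u)$ whenever $v\in\anc(u)$. So for each edge there is a union $\cS$ of $\ell$ chains for which its lower clique lies in $W$. The edge then keeps its weight. There are at most $4^{\ell h}$ such unions and the weights are nonnegative. For one of the unions, $\cT$ therefore has weight at least $4^{-\ell h}\opt$.

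Passing to $\cT$ does not change $b$ on $W$. It does not change $c$ either. Indeed, let $u\in W$, and let $u'$ attain the minimum that defines $c(u)$. If $u'\notin W$, then some $v\ne u$ on the path from $u$ to $u'$ needs a span. This gives $c(u)\le b(\pa(v))<c(v)\le b(u')=c(u)$, a contradiction.

\emph{The tree $\cT$ has a derivation.} For an edge $e$ of any level, let $\cT(e)$ be the part of $\cT$ that grows from $e$. It meets the rest of $\cT$ only at the two ends of $e$. Say that $u\in W$ is \emph{inside} $e$ if it occurs only at the other nodes of $\cT(e)$. Let $B$ be the union of the end cliques of $e$. Since $\cT$ is a junction tree, and each $v\in W-r$ shares a clique with its parent, we have in turn:
\begin{enumerate}
\item[(a)] if $u\notin B$ occurs in $\cT(e)$, then $u$ is inside $e$;
\item[(b)] if $u$ is inside $e$, then so is any parent or child of $u$ in $W-B$;
\item[(c)] if $u\in W-\anc(B)$, then either $u$ and all its descendants in $W$ are inside $e$, or none of them occurs in $\cT(e)$.
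\end{enumerate}

For each $v\in W-r$ choose a \emph{home}, an edge of $\cT$ whose lower clique contains $P_v$. Label $e$ with the set $I$ of all $v\in\anc(B)-r$ whose home is in $\cT(e)$, and define the tags by (R3). If $\pa(v)\notin B$, then by (a) each of the homes of $v$ and $\pa(v)$ is in $\cT(e)$ exactly when $\pa(v)$ is inside $e$. This gives~\eqref{eq:label}. Condition (R5) is immediate.

Consider the step of level $t$ that replaces $e$. By (c), every $v\in N$ is inside $e$. Hence $I\cup N$ is the set of all $v\in\anc(B^*)-r$ whose home is in $\cT(e)$. The home of such a $v$ lies in exactly one $\cT(e_i)$. No attribute of $B^*$ is inside $e_i$. So (c) gives $v\in\anc(B_i)$, that is, $v\in I_i$. If moreover $v\in B^*$, then (a) gives $v\in B_i$. This proves (R1). An attribute outside $B$ that lies in $B^*$, or is the parent of a member of $N$, is inside $e$ by (a) or (b). This proves (R2).

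If $u\in B^*-B$, then $b(u)=t$ by (a). If $v\in N$, then $c(v)=t$ by (c). An attribute is inside at most one edge of each level, so \emph{each attribute is created by at most one step}. Finally, let $v\in N$ and $u=\pa(v)\in B$. Then $b(u)<t=c(v)$, so $(b(u),t)\in\cS$ because $v\in W$. Thus $t\in J_u$. Every $v'\in E_u$ has $c(v')\le b(u)$, so $v\notin E_u$. This proves (R4).

\emph{The solution.} Let $x(\sigma)$ count the steps of this derivation in state $\sigma$. Let $y(\sigma,m)$ count the steps with move $m$ whose parent is in state $\sigma$. Then~\eqref{eq:flow} and~\eqref{eq:choice} hold. The left side of~\eqref{eq:pack} is at most $1$, and it is $0$ when $x(\sigma)=0$. The objective value is the weight of $\cT$. \qed

\subsection*{Proof of Theorem~\ref{thr:memory}}

By a \emph{path of intervals} we mean a sequence of distinct intervals in which consecutive ones intersect.

\begin{lemma}
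\label{lem:interval}
Consider finitely many closed intervals of positive length, with each point in at most $\omega$ of them. We can discard at most a $2\omega/k$ fraction of their total length so that every path of the remaining intervals has fewer than $k^\omega$ members.
\end{lemma}

\begin{proof}
We use induction on $\omega$, the case $\omega=0$ being trivial. Treat each connected component of the union separately. Let $z_0$ be its left end. Among the intervals containing $z_i$, let $Z_i$ reach furthest to the right, and let $z_{i+1}$ be its right end. Stop at the right end of the component. The points $z_i$ increase strictly, and an interval containing $z_i$ ends no later than $z_{i+1}$. So each interval contains at most two of the points. Hence there is a residue class modulo $k$ such that the intervals containing some $z_i$ with $i$ in this class carry at most a $2/k$ fraction of the length. Discard them.

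The intervals $Z_i$ cover the component, so the other intervals cover each point at most $\omega-1$ times. Discard also those given by the induction hypothesis for these other intervals.

The union of a remaining path contains at most $k-1$ of the points $z_i$. So the path uses at most $k-1$ of the $Z_i$. They split it into at most $k$ paths, each with at most $k^{\omega-1}-1$ members. In total it has at most $k^\omega-1$ members. \qed
\end{proof}

Apply the lemma with $\omega=2\ell$ to the intervals $[b,c]$ for $(b,c)\in\cS$. Their total length is at most $\ell h$. The \emph{checkpoints} of a remaining span $(b,c)$ are the integers $s\in[b,c)$ congruent to $c$ modulo $\lfloor(c-b)/k\rfloor+1$. There are fewer than $k$ of them. A \emph{jump} leads from $t$ to $s$ if $s$ is a checkpoint of a remaining span $(b,c)$ and $s<t\le c$. Let $M_t$ be the set of levels reachable from $t$ by zero or more jumps.

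If $t$ jumps to $s$, then either $s=t-1$ or $t-1$ also jumps to $s$. Hence $M_t\subseteq M_{t-1}\cup\set{t}$, and we have a memory. For a checkpoint $s$ of $(b,c)$ we have $M_s\subseteq M_c$. So a remaining span has lag at most $(c-b)/k$. A discarded span has lag at most $c-b$. Therefore
\[
\gamma\le\Big(\frac1k+\frac{4\ell}k\Big)\ell h\le\frac{5\ell^2h}k.
\]

At most $\ell$ spans satisfy $b<t\le c$, so at most $\ell k$ jumps leave any level. A shortest sequence of jumps between two levels uses no span twice: otherwise we could jump from the start of the first use directly to the end of the second. The intervals of consecutive jumps intersect. By the lemma, the sequence has fewer than $k^{2\ell}$ jumps. This gives the bound on $\abs{M_t}$. \qed

\subsection*{Proof of Theorem~\ref{thr:main}}

We first count the rules, when $\cS$ is either the set of all spans or a union of $\ell$ chains. A label has $\abs{B}\le2\log\abs{\cF}$. By~\eqref{eq:label}, the set $I$ is determined by which of the attributes $v\in\anc(B)-r$ with $\pa(v)\in B$ it contains. Map each such $v$ to a highest member of $B$ in its subtree. This map is injective: if $v$ and a lower $v'$ had the same image, then $\pa(v')$ would be a higher member of $B$ in the subtree of $v$. So there are at most $2^{\abs{B}}\le\abs{\cF}^2$ choices for $I$.

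Each $E_u$ has at most $2^\Delta$ values. At a given level $t$, the set $J_u$ has one possible value if all spans are permitted. For a union of $\ell$ chains it has at most $\ell+1$ values, since at most $\ell$ spans satisfy $b\le t<c$. As $\ell$ is fixed, there are $\abs{\cF}^{O(\Delta)}$ labels per level. A rule is determined by the old label, the shape of its tree, its cliques, and the sets $I_i$. So there are $\abs{\cF}^{O(\Delta)}$ rules per level, and they can be listed within the same bound.

If $\abs{M_t}\le\mu$ for all $t$, the linear program has size $\abs{\cF}^{O(\Delta\mu)}$. We solve it with the rational weights of Proposition~\ref{prop:weight}, which gives a feasible solution of value at least $\lp/2$. The proof of Theorem~\ref{thr:round} applies to any feasible solution. The sampled tree has at most $\Delta^h\le K^\kappa$ edges.

For (b), permit all spans and let $M_t=\set{0,\ldots,t}$. Then $\gamma=0$ and $\mu=h+1=O(\log K)$. By Theorems~\ref{thr:round} and~\ref{thr:relax}, the ratio is $2\cdot16^{\ell h}=K^{O(\ell/\log\Delta)}$.

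For (a), let $\Delta$ and $k$ be constants. Run \textsc{ExtendTree} for each of the at most $4^{\ell h}=K^{O(1)}$ unions of $\ell$ chains, with the memory of Theorem~\ref{thr:memory}, and return the best output. Now $\mu$ is a constant, so the time is polynomial. The ratio is at most
\[
2\cdot4^{\ell h}\big(16^h\Delta^{5\ell^2h/k}\big)^\ell\le2K^{6\kappa\ell/\log\Delta+5\kappa\ell^3/k}.
\]
Choose $\Delta$ and $k$ so that the exponent is at most $\varepsilon/2$. This proves (a) when $K$ exceeds a constant. The remaining instances are solved by exhaustive search. \qed

\subsection*{Proof of Theorem~\ref{thr:hard} and Corollary~\ref{cor:mct}}

A set $Y$ fails to be compatible exactly when it contains a \emph{conflict}. This is a triple $x,y,z$ such that a cluster of the first tree contains $x,y$ but not $z$, and a cluster of the second tree contains $x,z$ but not $y$.

\begin{lemma}
\label{lem:reduce}
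Fix $n\ge2$. From two rooted trees we can construct in polynomial time an instance as in Theorem~\ref{thr:hard}, with $K$ linear in the size of the trees, and itemsets $Q_x$ for $x\in\Lambda$, such that:
\begin{enumerate}
\item[(i)] $Y$ is compatible if and only if some extension contains $Q_x$ for all $x\in Y$;
\item[(ii)] there is $\theta>0$ with $\gain(\cU)=\theta\abs{\set{x;\ Q_x\in\cU}}$ for every extension $\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x^1$ and $x^2$ be the two leaves labelled $x$. Form a tree $\Gamma$ by joining the two roots, and attaching a new leaf $x^*$ to each $x^1$. The attributes are the nodes of $\Gamma$ and a set $Z$ of $n-2$ further attributes. The maximal itemsets of $\cG$ are the sets $Z\cup e$, where $e$ is an edge of $\Gamma$. This family is $n$-full. Put $Q_x=Z\cup\set{x^1,x^2,x^*}$.

Let $\Gamma_Y$ be $\Gamma$ with the additional edges $x^1x^2$ and $x^*x^2$ for $x\in Y$. In the graph of $\cG$, each attribute of $Z$ is adjacent to all other attributes. So an extension as in (i) exists if and only if $\Gamma_Y$ has a chordal supergraph without a complete set of size $4$. This means that $\Gamma_Y$ has treewidth at most $2$.

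Suppose that $Y$ has a conflict $x,y,z$. Split each of the two trees into the subtree of the witnessing cluster and the rest. These four connected sets are pairwise adjacent, through the two cut edges, the edge between the roots, and the edges $x^1x^2$, $y^1y^2$, $z^1z^2$. Thus $\Gamma_Y$ has a complete minor on four vertices, and its treewidth exceeds $2$.

Suppose that $Y$ is compatible. The case $\abs{Y}\le1$ is clear. Otherwise, the nonempty intersections of the clusters with $Y$ form a rooted tree under inclusion. Take two copies of it, and join corresponding nodes. This graph is built by gluing $4$-cycles along edges, so its treewidth is $2$. Keep the joining edges only at the root and at the leaves. In the $i$th copy, contract the edge above each set that does not come from the $i$th tree. From the result we obtain $\Gamma_Y$ by subdividing edges, attaching pendant vertices, and attaching each $x^*$ with $x\in Y$ to both ends of $x^1x^2$. All these operations preserve treewidth at most $2$. This proves (i).

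For the data, choose vectors $\xi_v$, $v\in A$, over the field with two elements, such that any $2n+2$ or fewer are linearly independent. A greedy choice succeeds in a space of size $O((K+1)^{2n+1})$. Write $\xi_X=\sum_{v\in X}\xi_v$. For each $x\in\Lambda$ and each vector $\zeta$ orthogonal to $\xi_{Q_x}$, add the transaction $(\langle\xi_v,\zeta\rangle)_{v\in A}$. This gives $\abs{\Lambda}$ blocks of equal size.

In the block of $x$ the parity of $Q_x$ is always even. Any other nonempty $X$ with $\abs{X}\le n+1$ has $\xi_X\notin\set{0,\xi_{Q_x}}$, so its parity is balanced in that block. A distribution on an itemset is determined by the parity biases of its subsets. Hence all $Q_x$ have the same entropy $n+1-\theta$, with $\theta>0$, and all other $X\in\cF$ have $H(X)=\abs{X}$. In a junction tree on the maximal itemsets of $\cU$, each $Q_x\in\cU$ is a clique once and is never a separator. Since $\sum_C\abs{C}-\sum_S\abs{S}=K$, we get $H(\cU)=K-\theta\abs{\set{x;\ Q_x\in\cU}}$. As $H(\cG)=K$, this proves (ii). \qed
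\end{proof}

Lemma~\ref{lem:reduce} with $n=2$ and Corollary~\ref{cor:round} give the algorithms of Corollary~\ref{cor:mct}. Here we first suppress the nodes with one child, so that $K=O(\lambda)$. It remains to prove the lower bounds.

\emph{A constant gap.} For a simple bipartite graph, let $s$ be the largest number of edges in a subgraph without a path of three edges. Such subgraphs are the forests of stars. The centres of a spanning forest of stars form a dominating set, and every dominating set arises in this way. So $s$ is the number of vertices minus the size of a smallest dominating set.

We use the following consequence of~\cite{pcp,ak}. There are $\delta_0>0$ and a polynomial reduction from \textsc{3Sat} that produces a cubic graph on $m$ vertices and an integer $\tau_0$. The smallest vertex cover has size $\tau\le\tau_0$ if the formula is satisfiable, and $\tau\ge\tau_0+\delta_0m$ otherwise.

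Subdivide every edge of this graph. Add a hub adjacent to all original vertices, and a pendant vertex at the hub. The result is bipartite and has $5m/2+2$ vertices. Some smallest dominating set consists of the hub and original vertices only, so its size is $\tau+1$. Thus $s=5m/2+1-\tau$. Put $s_0=5m/2+1-\tau_0\le3m$ and $\delta=\delta_0/3$. Then $s\ge s_0$ for satisfiable formulas, and $s\le(1-\delta)s_0$ otherwise.

\emph{Amplification.} Let $E$ be the edge set of the bipartite graph, let $t\ge1$, and put $\Lambda=E^t$. The first tree has a node for every word $\alpha$ over $E$ of length at most $t$. A word $\alpha$ of length less than $t$ has a child $(\alpha,u)$ for every left vertex $u$. The children of $(\alpha,u)$ are the words $\alpha e$ with $e$ incident to $u$. The second tree is defined in the same way with the right vertices. We claim that the largest compatible set has size $s^t$.

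Let $Y$ be compatible and let $\alpha$ be a word. Suppose that the letters following the prefix $\alpha$ in $Y$ contain a path of three edges. Write it as $f,e,f'$, where $e,f$ share their left end and $e,f'$ share their right end. Then members of $Y$ starting with $\alpha e$, $\alpha f$, $\alpha f'$ form a conflict, which is impossible. So at most $s$ letters follow any prefix, and $\abs{Y}\le s^t$.

Conversely, let $E_0$ be a forest of stars with $s$ edges, and suppose that $E_0^t$ has a conflict $x,y,z$. Let $\alpha$ be their longest common prefix, and let $e,f,f'$ be their next letters. Both witnessing nodes lie strictly below $\alpha$. Hence $e,f$ share their left end, and $e,f'$ share their right end $u$. If $e=f$, then all three labels lie below $(\alpha,u)$ in the second tree. Its witnessing node then lies at or below $\alpha e$, so $f'=e$, contrary to the choice of $\alpha$. By symmetry $e\ne f'$. So $f,e,f'$ is a path in $E_0$, a contradiction. This proves the claim.

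\emph{Conclusion.} By Lemma~\ref{lem:reduce}, the largest number of itemsets $Q_x$ in an extension is at least $s_0^t$ for a satisfiable formula, and at most $(1-\delta)^ts_0^t$ otherwise. For constant $t$ the reduction is polynomial. This excludes every constant factor.

Now let the formula have $M$ clauses, and take $t=\lceil M^{1/(2a)}\rceil$. We have $K\ge2^t$, and both $K$ and the input size $L$ are $M^{O(t)}$. Hence $\log K/\log\log K=O(at)$. For a small enough $c>0$ and all large $M$,
\[
\rho:=K^{c/\log\log K}\le\tfrac14(1-\delta)^{-t}.
\]
The gain never exceeds $\opt$. So an algorithm with ratio $\rho$ gains at least $\opt/(2\rho)$ with probability at least $1/(2\rho)$. For a satisfiable formula, its output then contains more than $(1-\delta)^ts_0^t$ of the $Q_x$. For an unsatisfiable formula this never happens. Thus $O(\rho)=2^{O(t)}$ runs decide satisfiability with bounded error. The total time is $2^{O((t\log M)^a)}=2^{o(M)}$, contradicting randomized ETH.

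Since $2^t\le\abs{\Lambda}\le M^{O(t)}$, the same computation applied to the two trees gives the lower bound of Corollary~\ref{cor:mct}. \qed

\end{document}
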